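\documentclass[10pt,a4paper]{article}
\usepackage{amsthm,amssymb,amsmath,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{A Sharp Lower Bound for Battery-Blind Admission Control\\ in a Layered Queueing Model for Electric Vehicle Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the layered queueing model of Aveklouris, Vlasiou, and Zwart, electric vehicles (EVs) share a power supply $M$ equally and stay parked after they are charged. Admission depends on the occupancy of the lot and not on the batteries. We determine how much a station can gain from any stationary admission rule that is blind in this sense, as $M\to\infty$. Charging requirements and parking times are independent, with general distributions subject to a hazard-rate condition and a tail condition. We show that every blind rule leaves power unused, or energy undelivered, at a rate of order at least $\sqrt M$. On this scale, we find the exact trade-off between these two losses and the probability of a full charge. Given enough Poisson demand and enough spaces, a simple threshold rule attains it. For exponential distributions with charging rate $\mu$ and parking rate $\nu$, the optimal rule multiplies the losses of an overloaded lot with square-root capacity by $\sqrt{(\nu+\mu)/(\nu+2\mu)}$, which always exceeds $1/\sqrt2$. For other distributions, the factor for power and energy can be arbitrarily small.
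\end{abstract}

\section{Introduction}

A charging station for electric vehicles (EVs) has two scarce resources, parking spaces and power. Aveklouris, Vlasiou, and Zwart \cite{AVZ} model their interaction by a queueing network with two layers. In the first layer, an EV takes one of $K$ spaces and keeps it for a random parking time. In the second layer, the parked EVs that still need energy share a power supply $M$ equally, each receiving at most one unit of power. Under Markovian assumptions, \cite{AVZ} bounds the probability that an EV leaves fully charged and derives fluid and diffusion approximations. In the overloaded regime of that paper, the number of uncharged EVs fluctuates around $M$ on the scale $\sqrt M$. Downward fluctuations waste power, and upward fluctuations send drivers away with less energy.

The first layer of this model receives no information from the second: an EV is admitted whenever a space is free. We ask how far the losses can be reduced while keeping this separation. A gate that cannot see the batteries can still record who entered and left and when. It can also pace arrivals, take reservations, or keep a waiting line. We call such rules \emph{blind}. Choosing the best one is a partially observed control problem with nonlinear dynamics, and its state space is infinite-dimensional.

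We solve this problem to leading order as $M\to\infty$, for stationary rules and for independent, generally distributed charging requirements and parking times that satisfy conditions (A1)--(A3) below. We first prove a lower bound that holds for all blind rules (Theorem~\ref{th:lower}). We then show that, if Poisson demand and parking space are sufficient, the bound is attained by the following rule (Theorem~\ref{th:upper}). Give each parked EV a score equal to the probability that it would still be uncharged had it charged at full speed since its admission. Admit a new EV when the total score is below a threshold.

In the Markovian model, the answer is explicit (Theorem~\ref{th:markov}). Compare a blind rule with the overloaded lot of \cite{AVZ} on two counts: the unused power, and the fraction of EVs that miss a full charge because of congestion. Asymptotically, both can be multiplied by
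\[
\sqrt{\frac{\nu+\mu}{\nu+2\mu}},
\]
and no blind rule does better on both. Here $\mu$ and $\nu$ are the charging and parking rates. The possible reduction is thus about $18\%$ when $\mu=\nu$, the case evaluated numerically in \cite{AVZ}, and it is always below $30\%$. By contrast, a rule that sees the batteries and has unlimited space keeps the unused power bounded and causes no congestion at all. The $30\%$ barrier does not extend to general distributions (Proposition~\ref{pr:unbounded}).

The proof splits the number of uncharged EVs into three parts: one that the gate can predict, a noise term that it cannot see, and a backlog caused by earlier congestion. Wiener's Tauberian theorem shows that every good rule admits EVs at a constant rate on the fluid scale. This determines the limiting law of the noise and the response of the backlog, whatever the rule does on finer scales. In the limit, conditioning on the noise averages out the control.

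The model originates in \cite{ANVZ,AVZ}, where the admission rule is fixed. Fluid limits under general distributions are given in \cite{AVZ2}, and for processor sharing with impatience in \cite{GRZ}. The choice of a power-sharing policy in the second layer is studied, on the fluid scale, in \cite{ZFP}. Admission control for many-server queues with an observable state is treated in \cite{KW}, and admission to queues whose state is not observed in \cite{LR,HR}. We are not aware of an earlier optimality result for blind admission to the layered model.

Several ideas that we use are known. The principle that convexity favors regular input goes back at least to \cite{Rolski,Hajek}; see also \cite{AGH}. The separation of an infinite-server queue into an arrival term and a Gaussian service term follows \cite{KP}. Our limit equation has the same form as Reed's equation for the $G/GI/N$ queue \cite{Reed}, with a different kernel. Those limit theorems assume that the arrival process converges on the diffusion scale, which we cannot assume of an arbitrary rule.

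Section~\ref{sec:model} describes the model and the class of rules. Section~\ref{sec:bounds} states the lower bound and the rule that attains it. Section~\ref{sec:compare} compares this rule with the overloaded lot. The proofs are in Section~\ref{sec:proofs}.

\section{Model}\label{sec:model}

\subsection{Preliminaries}

We write $x\wedge y$ and $x\vee y$ for the minimum and the maximum, $x^+=x\vee0$, and $x^-=(-x)^+$. For a kernel $k$ on $[0,\infty)$, we put $(k*x)(t)=\int_0^\infty k(u)x(t-u)\,du$, and similarly when $x$ is a measure. All processes are indexed by $t\in\R$. The intensity of a stationary random measure is its mean mass per unit time. Statement numbers for \cite{AVZ} refer to the arXiv version of October 2018.

\subsection{Model description}

An admitted EV has a charging requirement $B$ and a parking time $D$. It leaves exactly $D$ time units after its admission, charged or not. Let $F$ and $G$ be the distribution functions of $B$ and $D$, and let $\bar F=1-F$ and $\bar G=1-G$. With unlimited power, the EV would receive the energy $S:=B\wedge D$. We put $m:=\E S$ and assume the following throughout.
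\begin{itemize}
\item[(A1)] $B$ and $D$ are independent and strictly positive, $\E D<\infty$, and $\Prob(B<D)>0$.
\item[(A2)] $B$ has a density $f$, and its hazard rate $f/\bar F$ is bounded and continuous on $(0,\infty)$.
\item[(A3)] There is $c_0>0$ such that $\Prob(a<D<B)\ge c_0\,\Prob(S>a)$ for all $a\ge0$.
\end{itemize}
Let $\eta:=\sup f/\bar F$. By Jensen's inequality, $\Prob(D<B\mid S>a)\ge\exp(-\eta\,\E[D-a\mid D>a])$. Hence (A3) follows from (A1) and (A2) if $D$ has bounded mean residual life, for example if $D$ is bounded or of phase type.

We identify an \emph{admission rule} with the EVs that it admits. These form a time-stationary marked point process $\{(a_i,D_i,B_i)\}$ with intensity $\alpha\in(0,\infty)$, where $a_i$ is the admission time. Simultaneous admissions are allowed and are taken in a given order. We call $\{(a_i,D_i)\}$ the \emph{parking data}.

\begin{definition}
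An admission rule is \emph{blind} if the following hold.
\begin{itemize}
\item[(R1)] For any $s\in\R$, number the EVs admitted after time $s$ in order of admission. Given $a_1,\dots,a_i$ and $D_1,\dots,D_{i-1}$, the parking time $D_i$ has distribution $G$.
\item[(R2)] Given all the parking data, the $B_i$ are independent with distribution $F$.
\end{itemize}
\end{definition}

Condition (R1) forbids selecting an EV by its own parking time, and (R2) forbids using the batteries. A blind rule may randomize, summon EVs at will, use any number of spaces, and know the departure times of the EVs it has already admitted. The Erlang loss rule of \cite{AVZ} is blind.

\subsection{System dynamics}

EV $i$ is \emph{parked at $t$} if $a_i\le t<a_i+D_i$. Let $Q(t)$ be the number of parked EVs. The number $Z(t)$ of uncharged EVs and their common charging rate $r(t)$ satisfy
\begin{equation}\label{eq:dyn}
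Z(t)=\sum_{i\text{ parked at }t}\ind{B_i>\int_{a_i}^t r(s)\,ds},\qquad r(t)=1\wedge\frac{M}{Z(t)}.
\end{equation}
The sum is increasing in the path $Z(\cdot)$ and continuous along increasing sequences of paths. Iteration from $Z\equiv0$ therefore gives a smallest solution. This solution is stationary, and it increases when EVs are added or requirements are enlarged. We take it as the steady state. If only the EVs admitted after time $s$ are kept, the solution is unique, since it is determined event by event. As $s\to-\infty$, these solutions increase to the smallest solution of \eqref{eq:dyn}.

EV $i$ suffers the slowdown $\Lambda_i:=\int_{a_i}^{a_i+D_i}(1-r(s))\,ds$ and receives the energy $e_i:=B_i\wedge(D_i-\Lambda_i)$. The probability of a full charge is $P_s:=\alpha^{-1}\E\sum_{0<a_i\le1}\ind{e_i=B_i}$. We measure performance by
\[
U:=\E(M-Z(0))^+,\qquad L:=\E\sum_{0<a_i\le1}(B_i\wedge D_i-e_i),\qquad \Delta:=\Prob(B\le D)-P_s .
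\]
Thus $U$ is the unused power, $L$ is the rate at which energy goes undelivered because of congestion, and $\Delta$ is the fraction of EVs that miss a full charge because of congestion. In particular, $\Delta$ is the gap between $P_s$ and the upper bound of \cite[Proposition~3.1]{AVZ}.

We also use three sums over the EVs parked at $t$:
\[
Z_0(t):=\sum\ind{B_i>t-a_i},\qquad H(t):=\sum\bar F(t-a_i),\qquad Z_d(t):=\sum\ind{B_i>D_i}.
\]
Here $Z_0(t)\le Z(t)$ counts the EVs that would be uncharged with unlimited power, and the \emph{score} $H(t)$ is its conditional mean given the parking data. The EVs counted by $Z_d(t)$ cannot finish even at full speed.

Let $\sigma_i\ge\Lambda_i$ be the slowdown of EV $i$ when $B_i$ is replaced by $\infty$. For $g\ge0$, put
\[
\cT(g):=\E\sum_{0<a_i\le1}\int_{D_i-\sigma_i}^{D_i}g(x)\,dx .
\]

\begin{lemma}\label{lem:basic}
For every blind rule,
\begin{gather}
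U-L=M-\alpha m,\qquad L=\cT(\bar F),\qquad \alpha\Delta=\cT(f),\label{eq:ident}\\
U\le\E(M-Z_0(0))^+,\qquad \E\big[(1-r(0))Z_d(0)\big]\le L\le\E(Z_0(0)-M)^+ .\label{eq:ineq}
\end{gather}
In particular, $\alpha\Delta=\mu L$ if $B$ is exponential with rate $\mu$.
\end{lemma}

\section{Asymptotic bounds}\label{sec:bounds}

We consider a sequence of systems with power $M^n=n$. The distributions of $B$ and $D$ are fixed, and the rule may depend on $n$ in any way. A superscript $n$ refers to the $n$th system.

\subsection{The limit process}

Define
\[
k(u):=\frac{\Prob(u<B<D)}{m},\qquad \theta:=\int_0^\infty k(u)\,du=1-\frac{\E[D\bar F(D)]}{m}\in(0,1),\qquad \chi:=\E[Df(D)].
\]
Let $W(\cdot)$ be a measurable, centered, stationary Gaussian process with the continuous covariance function
\[
\Gamma(t):=\frac1m\int_0^\infty F(a)\,\Prob(S>a+|t|)\,da .
\]
Its variance is $\Gamma(0)=\E|B\wedge D-B'\wedge D|/(2m)>0$, where $B'$ is an independent copy of $B$. For $\beta\in\R$, the iteration
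\begin{equation}\label{eq:iter}
X_0:=W-\beta,\qquad X_{j+1}:=W-\beta+k*X_j^+
\end{equation}
increases to a stationary process $X$ that solves $X=W-\beta+k*X^+$. Put
\[
I(\beta):=\E X(0)^-,\qquad J(\beta):=\E X(0)^+ .
\]
The function $I$ is nondecreasing and $J$ is nonincreasing. Taking expectations in \eqref{eq:iter} gives
\begin{equation}\label{eq:IJ}
\E(W(0)-\beta)^+\le J(\beta)\le\frac{\E(W(0)-\beta)^+}{1-\theta},\qquad I(\beta)=\beta+(1-\theta)J(\beta).
\end{equation}

\subsection{A lower bound for all blind rules}

\begin{theorem}[Lower bound]\label{th:lower}
Assume (A1)--(A3), and consider any sequence of blind rules.
\begin{itemize}
\item[(i)] If $U^n+L^n=O(\sqrt n)$, then every subsequence has a further subsequence along which, for some $\beta'\in\R$,
\[
\liminf\frac{U^n}{\sqrt n}\ge I(\beta'),\qquad \liminf\frac{L^n}{\sqrt n}\ge(1-\theta)J(\beta'),\qquad \liminf\sqrt n\,\Delta^n\ge\chi J(\beta').
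\]
\item[(ii)] If $(n-\alpha^nm)/\sqrt n\to\beta\in\R$, then the first two inequalities hold along the whole sequence with $\beta'=\beta$. If $B$ is exponential, so does the third.
\item[(iii)] In all cases, $\liminf\,(U^n\vee L^n)/\sqrt n\ge I(0)\ge(1-\theta)\sqrt{\Gamma(0)/(2\pi)}$.
\end{itemize}
\end{theorem}

\subsection{A rule that attains the bound}

Suppose that EVs arrive according to a Poisson process with rate $\lambda n$ and that there are $K^n\ge\kappa n$ spaces, where $K^n=\infty$ is allowed. We assume that
\begin{equation}\label{eq:demand}
\lambda m>1\quad\text{and}\quad\kappa>\lambda\,\E D .
\end{equation}
The \emph{threshold rule with parameter $\beta$} admits an EV that arrives at time $t$ if a space is free and
\[
H(t-)<n-\beta\sqrt n .
\]
Other arrivals are lost. The rule uses only the admission times of the EVs now parked. The lot is empty whenever the $M/G/\infty$ queue fed by all arrivals is empty. Hence the system is regenerative and has a unique stationary version, which is blind.

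\begin{theorem}[Optimality]\label{th:upper}
Assume (A1)--(A3) and \eqref{eq:demand}. For the threshold rule with parameter $\beta$, we have $(n-\alpha^nm)/\sqrt n\to\beta$ and
\[
\frac{U^n}{\sqrt n}\to I(\beta),\qquad \frac{L^n}{\sqrt n}\to(1-\theta)J(\beta),\qquad \sqrt n\,\Delta^n\to\chi J(\beta).
\]
\end{theorem}

Theorem~\ref{th:lower}(i) therefore says that a blind rule with $U^n+L^n=O(\sqrt n)$ is asymptotically matched or beaten by a threshold rule in all three criteria at once.

\begin{remark}
If $\lambda m>1$ and $\kappa>\E D/m$, then \eqref{eq:demand} can be arranged by thinning the arrivals. By Little's law, any rule with $\alpha^nm\sim n$ has mean occupancy asymptotic to $n\,\E D/m$. The threshold rule thus needs only an arbitrarily small relative surplus of spaces.
\end{remark}

\begin{remark}
Blindness is essential. Take $K^n=\infty$ and $\lambda m>1$, and admit an EV if and only if $Z^n(t-)<n$. Then $L^n=\Delta^n=0$, and $Z^n$ is the occupancy of an Erlang loss system with $n$ servers and offered load $\lambda mn$. The truncated Poisson distribution gives $U^n\le1/(\lambda m-1)$.
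\end{remark}

\section{Comparison with an overloaded parking lot}\label{sec:compare}

By the \emph{overloaded lot with parameter $\beta$} we mean the regime of \cite[Section~4.2.2]{AVZ}. Arrivals are Poisson with rate $\lambda^n$, an EV is admitted whenever one of $K^n$ spaces is free, and for some fixed $\varepsilon>0$,
\[
\lambda^n\,\E D\ge(1+\varepsilon)K^n,\qquad \frac{K^nm}{\E D}=n-\beta\sqrt n+o(\sqrt n).
\]
We denote its losses by $U^n_{\rm lot}$, $L^n_{\rm lot}$, and $\Delta^n_{\rm lot}$.

\subsection{The Markovian model}

Let $B$ and $D$ be exponential with rates $\mu$ and $\nu$. Then $\theta=\mu/(\nu+\mu)$ and $\chi=\theta(1-\theta)$. For $v>0$, let $I_v(\beta)$ and $J_v(\beta)$ be the means of $x^-$ and $x^+$ under the probability density proportional to
\begin{equation}\label{eq:density}
\exp\Big(-\frac{(x+\beta)^2-\theta(x^+)^2}{2v}\Big).
\end{equation}

\begin{proposition}\label{pr:markov}
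In the Markovian model, $I=I_{v_*}$ and $J=J_{v_*}$, where $v_*:=\mu/(\nu+2\mu)$. For the overloaded lot with parameter $\beta$, we have $U^n_{\rm lot}/\sqrt n\to I_\theta(\beta)$ and $\sqrt n\,\Delta^n_{\rm lot}\to\chi J_\theta(\beta)$.
\end{proposition}

The second statement is the steady-state counterpart of \cite[Theorem~4.7]{AVZ}. The best blind rule thus has the same piecewise Normal limit as the overloaded lot, with the variance parameter lowered from $\mu/(\nu+\mu)$ to $\mu/(\nu+2\mu)$.

\begin{theorem}\label{th:markov}
In the Markovian model, fix the overloaded lot with any parameter $\beta$. Every sequence of blind rules satisfies
\[
\liminf_{n\to\infty}\Big(\frac{U^n}{U^n_{\rm lot}}\vee\frac{\Delta^n}{\Delta^n_{\rm lot}}\Big)\ge\gamma:=\sqrt{\frac{\nu+\mu}{\nu+2\mu}}>\frac1{\sqrt2}.
\]
Under \eqref{eq:demand}, both ratios converge to $\gamma$ for the threshold rule with parameter $\gamma\beta$.
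\end{theorem}

At $\beta=0$, integrating \eqref{eq:density} gives
\[
\chi J_v(0)=\frac{\theta\sqrt{1-\theta}}{1+\sqrt{1-\theta}}\sqrt{\frac{2v}{\pi}} .
\]
Table~\ref{tab} evaluates this formula.

\begin{table}[h]
\centering
\caption{The limit of $\sqrt M\,\Delta$ at $\beta=0$.}\label{tab}
\begin{tabular}{|l||c|c|c|c|}
\hline
 & $\mu/\nu=1/3$ & $\mu/\nu=1$ & $\mu/\nu=3$ & $\mu/\nu=8$\\ \hline
Overloaded lot & 0.046 & 0.117 & 0.173 & 0.167\\
Best blind rule & 0.041 & 0.095 & 0.131 & 0.122\\
Ratio $\gamma$ & 0.894 & 0.816 & 0.756 & 0.728\\ \hline
\end{tabular}
\end{table}

\subsection{General distributions}

The gain can be much larger when charging requirements are predictable.

\begin{proposition}\label{pr:unbounded}
Assume (A1)--(A3) and \eqref{eq:demand}. For the threshold rule and the overloaded lot, both with parameter $0$,
\[
\limsup_{n\to\infty}\Big(\frac{U^n}{U^n_{\rm lot}}\vee\frac{L^n}{L^n_{\rm lot}}\Big)\le\frac1{1-\theta}\sqrt{\frac{\Gamma(0)}{1-m/\E D}} .
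\]
If $D$ is exponential and $B$ is Erlang with $j$ phases, both with mean one, this bound tends to zero as $j\to\infty$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We use three standard facts.
\begin{itemize}
\item[(F1)] \emph{Wiener's theorem} \cite[Chapter~9]{Rudin}. If the Fourier transform of $\psi\in L^1(\R)$ has no zero, then the translates of $\psi$ span a dense subspace of $L^1(\R)$.
\item[(F2)] \emph{The maximal ergodic inequality} \cite{Kallenberg}. If $\xi\ge0$ is stationary and measurable, then
\[
\Prob\Big(\sup_{u>0}\frac1u\int_{-u}^0\xi(t)\,dt>c\Big)\le\frac{\E\xi(0)}{c}.
\]
\item[(F3)] \emph{Fatou's lemma for varying measures} \cite{Serfozo}. Let finite measures $\rho_n$ on a subset of $\R^2$ converge weakly to $\rho$. If $q_n\ge0$ and $\liminf q_n(z_n)\ge q(z)$ whenever $z_n\to z$, then $\liminf\int q_n\,d\rho_n\ge\int q\,d\rho$.
\end{itemize}

We also need two moment formulas for blind rules. Let $\psi(s,d,b)$ satisfy $\int\E|\psi(s,D,B)|\,ds<\infty$, and put $\bar\psi(s):=\E\psi(s,D,B)$. Then
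\begin{equation}\label{eq:mart}
\begin{split}
\E\sum_i\psi(a_i,D_i,B_i)&=\alpha\int\bar\psi(s)\,ds,\\
\E\Big(\sum_i\big[\psi(a_i,D_i,B_i)-\bar\psi(a_i)\big]\Big)^2&\le\alpha\int\E\psi(s,D,B)^2\,ds .
\end{split}
\end{equation}
Indeed, if $\psi$ vanishes for $s\le s_0$, the bracketed terms are martingale differences by (R1) and (R2). Both statements then follow from Campbell's formula $\E\sum_ig(a_i)=\alpha\int g$. Letting $s_0\to-\infty$ gives the general case.

\subsection{Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The station delivers power $Z(t)\wedge M$. By stationarity,
\[
\E[Z(0)\wedge M]=\E\sum_{0<a_i\le1}e_i=\alpha m-L,
\]
which is the first identity. Since $Z\ge Z_0$ and $\E Z_0(0)=\alpha m$, the two upper bounds in \eqref{eq:ineq} follow. An EV with $B_i>D_i$ loses exactly $\Lambda_i$. Summing over these EVs and using stationarity gives the lower bound on $L$.

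Now keep only the EVs admitted after some $s<a_i$. Replacing $B_i$ by $\infty$ changes nothing until EV $i$ would have finished charging. Hence $e_i=B_i\wedge(D_i-\sigma_i)$, and this persists as $s\to-\infty$. Since $\sigma_i$ does not depend on $B_i$, (R2) allows us to integrate over $B_i$. This gives $L=\cT(\bar F)$ and $\alpha\Delta=\cT(f)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

In Lemmas~\ref{lem:apriori}--\ref{lem:noise} and Proposition~\ref{pr:limit}, we consider blind rules with
\begin{equation}\label{eq:good}
U^n+L^n=O(\sqrt n).
\end{equation}
Define the stationary processes
\[
\hat Z^n:=\frac{Z^n-n}{\sqrt n},\qquad V^n:=\frac{H^n-n}{\sqrt n},\qquad W^n:=\frac{Z_0^n-H^n}{\sqrt n},\qquad Y^n:=\sqrt n\,(1-r^n).
\]
The process $V^n$ is the control, and $W^n$ is the noise. By (R2), for $s\le t$ the covariance of $W^n(s)$ and $W^n(t)$ given the parking data is
\begin{equation}\label{eq:cov}
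\frac1n\sum_{a_i\le s}\ind{D_i>t-a_i}F(s-a_i)\bar F(t-a_i).
\end{equation}
By \eqref{eq:mart}, its mean is $(\alpha^nm/n)\,\Gamma(t-s)$.

\begin{lemma}\label{lem:apriori}
We have $\alpha^nm=n+O(\sqrt n)$ and $\E|Z_0^n(0)-n|=O(\sqrt n)$. The sequences $\E Y^n(0)$ and $\E|V^n(0)|$ are bounded.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:ident}. We omit the time argument $0$. By \eqref{eq:mart}, $Z_0^n$ and $Z_d^n$ are within $O(\sqrt n)$ in $L^2$ of
\begin{equation}\label{eq:sums}
\sum_{a_i\le0}\psi_0(a_i)\quad\text{and}\quad\sum_{a_i\le0}\psi_d(a_i),
\end{equation}
where $\psi_0(s):=\Prob(S>-s)$ and $\psi_d(s):=\Prob(-s<D<B)$. By (A3), $\psi_d\ge c_0\psi_0$. Hence \eqref{eq:ineq} gives
\[
\E[(1-r^n)Z_0^n]\le L^n/c_0+O(\sqrt n)=O(\sqrt n).
\]
Since $r^nZ_0^n\le r^nZ^n\le n$, we have $(Z_0^n-n)^+\le(1-r^n)Z_0^n$. Together with $\E Z_0^n=\alpha^nm$, this yields $\E|Z_0^n-n|=O(\sqrt n)$. Jensen's inequality then bounds $\E|V^n|$. Last,
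\[
n\,\E[1-r^n]\le\E[(1-r^n)Z_0^n]+\E|Z_0^n-n|=O(\sqrt n).\qedhere
\]
\end{proof}

The next lemma shows that all rules satisfying \eqref{eq:good} have the same fluid limit.

\begin{lemma}\label{lem:fluid}
If $\int\E|\psi(s,D,B)|\,ds<\infty$, then
\[
\frac1n\sum_i\psi(a_i,D_i,B_i)\to\frac1m\int\E\psi(s,D,B)\,ds\quad\text{in }L^1 .
\]
\end{lemma}

\begin{proof}
First let $\psi$ depend on $s$ only. The mean absolute error is at most $(\alpha^n/n+1/m)\|\psi\|_1$. The functions for which the claim holds therefore form a closed subspace of $L^1(\R)$. By stationarity, this subspace is invariant under translations. By Lemma~\ref{lem:apriori} and \eqref{eq:sums}, it contains $\psi_0(s)\ind{s\le0}$. The Fourier transform of this function is $m$ at $\omega=0$, and elsewhere it is
\[
\int_0^\infty e^{i\omega a}\,\Prob(S>a)\,da=\frac{\E e^{i\omega S}-1}{i\omega}.
\]
This is nonzero, because the law of $S$ has the absolutely continuous component $f\bar G$, of mass $\Prob(B<D)>0$. By (F1), the subspace is all of $L^1(\R)$.

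For bounded $\psi(s,d,b)$, the claim now follows from the variance bound in \eqref{eq:mart}. The general case follows by truncation and the first formula in \eqref{eq:mart}.
\end{proof}

Next, we identify the backlog. Put $R^n:=\hat Z^n-V^n-W^n-k*Y^n$.

\begin{lemma}\label{lem:linear}
For every $T>0$, the following converge to zero in probability:
\[
R^n(0),\qquad \int_{-T}^T|R^n(t)|\,dt,\qquad \int_{-T}^T\big|\hat Z^n(t)^+-Y^n(t)\big|\,dt .
\]
\end{lemma}

\begin{proof}
For $g:[0,\infty)\to[0,\infty)$, write $\tau_i=t-a_i$ and define
\[
N_t^n(g):=\frac1{\sqrt n}\sum_{i\text{ parked at }t}\ind{\tau_i-g(\tau_i)/\sqrt n<B_i\le\tau_i},\qquad N(g):=\frac1m\int_0^\infty g(a)f(a)\bar G(a)\,da .
\]
Let $g_t(a):=\int_{t-a}^tY^n(s)\,ds$. By \eqref{eq:dyn}, $N_t^n(g_t)=(Z^n(t)-Z_0^n(t))/\sqrt n$. By Fubini's theorem, $N(g_t)=(k*Y^n)(t)$. Hence $R^n(t)=N_t^n(g_t)-N(g_t)$. As $g_t$ is random, we need a law of large numbers that is uniform in $g$.

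First fix a deterministic measurable $g$ with $0\le g(a)\le c(1+a)$. Given the parking data, $N_0^n(g)$ has mean $n^{-1}\sum f_n(\tau_i)$, where the sum is over the parked EVs and
\[
f_n(a):=\sqrt n\,\big(F(a)-F(a-g(a)/\sqrt n)\big).
\]
Its conditional variance is at most $n^{-1/2}$ times this mean. By (A2), $f_n\to gf$ pointwise on $(0,\infty)$, and boundedly on bounded sets. If $\sqrt n\ge2c$, then $a-g(a)/\sqrt n<B\le a$ implies $0\le a-B\le2c(1+B)/\sqrt n$. Thus
\[
\int_A^\infty f_n(a)\bar G(a)\,da\le2c\,\E\big[(1+B)\bar G(B);\,2B+1>A\big].
\]
The right side vanishes as $A\to\infty$, because $\E[B\bar G(B)]\le m$. It follows that $f_n\bar G\to gf\bar G$ in $L^1(0,\infty)$. By \eqref{eq:mart} we may replace $f_n$ by $gf$ in the conditional mean, and Lemma~\ref{lem:fluid} gives $N_0^n(g)\to N(g)$ in $L^1$.

Let $\mathcal G_c$ be the set of nondecreasing $g$ with $0\le g(a)\le c(1+a)$, and let $\varepsilon>0$. There are finitely many pairs $0\le g_-\le g_+\le c(1+a)$ with $N(g_+)-N(g_-)\le\varepsilon$ such that every $g\in\mathcal G_c$ lies between the members of one pair. To construct them, use $0$ and $c(1+a)$ beyond a large $A$. On $[0,A]$, round $g$ down and up to step functions whose jump points and values lie on a fine grid, and cap the upper one at $c(1+a)$. Let $\delta^n(t)$ be the maximum of $|N_t^n(g_\pm)-N(g_\pm)|$ over these pairs. Since $N_t^n$ and $N$ are monotone,
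\[
\sup_{g\in\mathcal G_c}|N_t^n(g)-N(g)|\le\delta^n(t)+\varepsilon,\qquad\text{and}\qquad\E\delta^n(t)=\E\delta^n(0)\to0 .
\]
By (F2) and Lemma~\ref{lem:apriori}, outside an event of probability $O(1/c')$ we have $\int_{T-u}^TY^n\le c'u$ for all $u>0$. In that case, $g_t\in\mathcal G_c$ for all $|t|\le T$, with $c=c'(2T+1)$. Letting $n\to\infty$, then $\varepsilon\to0$, and then $c'\to\infty$ proves the first two claims.

For the third, note that $(\hat Z^n)^+-Y^n=Y^n\,(Z^n/n-1)^+$ and that $\int_{-T}^TY^n$ is tight. It is enough to show that $\sup_{|t|\le T}(Z^n(t)/n-1)^+\to0$ in probability. At a fixed time this holds because $\E[1-r^n(t)]\to0$. Between consecutive points of a grid of mesh $\varepsilon$, the process $Z^n$ rises by at most the number of admissions. By Lemma~\ref{lem:fluid}, this number divided by $n$ tends to $\varepsilon/m$. Now let $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:noise}
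The process $W^n$ converges to $W$ in finite-dimensional distributions and in distribution in $L^1_{\rm loc}(\R)$. The convergence holds jointly with any sequence of functions of the parking data that converges in distribution, and the two limits are independent.
\end{lemma}

\begin{proof}
Given the parking data, a linear combination $\sum_jc_jW^n(t_j)$ is a sum of independent centered terms, each bounded by $\sum_j|c_j|/\sqrt n$. By \eqref{eq:cov} and Lemma~\ref{lem:fluid}, its conditional variance converges in probability to the variance of $\sum_jc_jW(t_j)$. By Lindeberg's theorem, its conditional characteristic function converges in probability to the deterministic Gaussian one. This proves convergence and asymptotic independence for the finite-dimensional distributions. Moreover,
\begin{equation}\label{eq:modulus}
\E(W^n(t)-W^n(s))^2=2(\alpha^nm/n)\,(\Gamma(0)-\Gamma(t-s)).
\end{equation}
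As $\Gamma$ is continuous, $W^n$ and $W$ are approximated in mean on bounded intervals, uniformly in $n$, by the step functions that sample them on a fine grid. Both conclusions therefore extend to $L^1_{\rm loc}(\R)$.
\end{proof}

We now pass to the limit. The control $V^n$ may oscillate rapidly or have spikes, so we treat it as a measure.

\begin{proposition}\label{pr:limit}
Every subsequence has a further subsequence along which, for some $\beta'\in\R$,
\begin{equation}\label{eq:two}
\liminf\frac{U^n}{\sqrt n}\ge I(\beta'),\qquad \liminf\frac{\cT^n(g)}{\sqrt n}\ge\frac{\E[Dg(D)]}{m}\,J(\beta')
\end{equation}
for all bounded continuous $g\ge0$ on $(0,\infty)$. If $V^n(0)\to-\beta$ in $L^1$, then $\beta'=\beta$.
\end{proposition}

\begin{proof}
The random measures with densities $Y^n$, $(\hat Z^n)^-$, $(V^n)^+$, and $(V^n)^-$ have bounded intensities, so they are tight in the vague topology. Along a subsequence, they converge in distribution, jointly with $W^n$, to $(\by,\bu,\bv_+,\bv_-,W)$. The limit is stationary, and its intensities are finite by Fatou's lemma. By Lemma~\ref{lem:noise}, $\bv:=\bv_+-\bv_-$ is independent of $W$. Denote the intensities of $\by$, $\bu$, and $\bv$ by $\bar y$, $\bar u$, and $-\beta'$. The last assertion of the proposition is then clear.

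By Lemma~\ref{lem:linear}, for every continuous $\psi$ with compact support,
\[
\int\psi\,\big(Y^n-(\hat Z^n)^--k*Y^n-V^n-W^n\big)\,dt\to0\quad\text{in probability}.
\]
The convolution term is the integral of $Y^n$ against the continuous integrable function $s\mapsto\int_0^\infty k(u)\psi(s+u)\,du$. Its tails are uniformly negligible because $\E Y^n(0)$ is bounded. Hence, almost surely,
\begin{equation}\label{eq:limit}
\by(dt)=\bu(dt)+\bv(dt)+\big(W(t)+(k*\by)(t)\big)\,dt .
\end{equation}
Taking expectations gives $\bar u=\beta'+(1-\theta)\bar y$.

Let $\tilde\by:=\E[\by\mid W]$. By independence, $\E[\bv\mid W]=-\beta'\,dt$. Conditioning \eqref{eq:limit} on $W$ and using $\bu\ge0$ and $\tilde\by\ge0$, we get
\[
\tilde\by(dt)\ge\big(W(t)-\beta'+(k*\tilde\by)(t)\big)^+dt .
\]
By induction, $\tilde\by(dt)\ge X_j(t)^+dt$ for every iterate \eqref{eq:iter} with parameter $\beta'$. Therefore $\bar y\ge J(\beta')$, and then $\bar u\ge I(\beta')$ by \eqref{eq:IJ}. Fatou's lemma gives $\liminf U^n/\sqrt n\ge\bar u$, which proves the first inequality.

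For the second, let $\rho_n$ be the measure on $[0,1]\times(0,\infty)$ that puts mass $1/n$ at $(a_i,D_i)$ for each $a_i\in(0,1]$. Since $\sigma_i\ge\Lambda_i$, we have $\cT^n(g)/\sqrt n\ge\E\int q_n\,d\rho_n$, where
\[
q_n(s,d):=\sqrt n\int_{d-\ell_n(s,d)}^{d}g(x)\,dx,\qquad \ell_n(s,d):=\frac1{\sqrt n}\int_s^{s+d}Y^n(t)\,dt .
\]
By Lemma~\ref{lem:fluid}, $\rho_n$ converges weakly, in probability, to $m^{-1}\,\mathrm{Leb}\otimes G$. By Skorokhod's representation, we may assume that this convergence and $Y^n(t)\,dt\to\by$ both hold almost surely. If $(s_n,d_n)\to(s,d)$ with $d>0$, then $\ell_n(s_n,d_n)\to0$ and
\[
\liminf q_n(s_n,d_n)\ge g(d)\,\by\big((s,s+d)\big).
\]
Now (F3) and Fatou's lemma give $\liminf\cT^n(g)/\sqrt n\ge m^{-1}\E[Dg(D)]\,\bar y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For (i), take $g=\bar F$ and $g=f$ in \eqref{eq:two}, and use \eqref{eq:ident} and $\alpha^n/n\to1/m$.

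For (ii), note that $(U^n-L^n)/\sqrt n\to\beta$. By \eqref{eq:IJ}, the first two inequalities are then equivalent. If they fail, there is a subsequence along which $U^n/\sqrt n$ and $L^n/\sqrt n$ converge to limits strictly below $I(\beta)$ and $(1-\theta)J(\beta)$. Apply (i) to this subsequence. If $\beta'\ge\beta$, then $I(\beta')\ge I(\beta)$, and if $\beta'\le\beta$, then $J(\beta')\ge J(\beta)$. Either case is a contradiction. If $B$ is exponential, then $\alpha^n\Delta^n=\mu L^n$ and $\chi=\mu m(1-\theta)$, so the third inequality follows from the second.

For (iii), we may restrict to a subsequence that satisfies \eqref{eq:good}. The same dichotomy with $\beta=0$ applies, since $I(0)=(1-\theta)J(0)$. The last inequality follows from \eqref{eq:IJ}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

We first show that the threshold rule holds the score constant on the diffusion scale.

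\begin{lemma}\label{lem:track}
Under \eqref{eq:demand}, the threshold rule satisfies \eqref{eq:good}, and $V^n(0)\to-\beta$ in $L^1$.
\end{lemma}

\begin{proof}
Let $h:=n-\beta\sqrt n$ and $p:=\Prob(B<D)$. The score increases only at admissions, by one each time, so $H^n\le h+1$. It decreases continuously at rate
\[
\varrho^n(t):=\sum_{i\text{ parked at }t}f(t-a_i),
\]
and it drops by $\bar F(D_i)$ when EV $i$ leaves. Give parking times to the rejected EVs as well. Let $\Pi(u)$ be the number of arrivals in $(-u,0]$. Let $\Xi(u)$ be the sum of $\bar F(D)$ over all arrivals, admitted or not, whose parking time would end in $(-u,0]$. By the displacement theorem, $\Xi$ is a compound Poisson process with mean $\lambda n(1-p)u$.

Choose $T$ with $\lambda\int_0^T\Prob(S>a)\,da>1$. Let $\mathcal E$ be the event that both of the following hold.
\begin{itemize}
\item The $M/G/\infty$ queue fed by all arrivals stays below $\kappa n$ on $[-T,0]$.
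\item The arrivals in $(-T,0]$, if all were admitted, would contribute at least $h$ to the score at time $0$.
\end{itemize}
On an interval of length $\varepsilon$, the $M/G/\infty$ queue is bounded by a Poisson variable with mean $\lambda n(\E D+\varepsilon)$. By \eqref{eq:demand} and Chebyshev's inequality, $\Prob(\mathcal E^c)=O(1/n)$.

Suppose that $\mathcal E$ occurs and $H^n(0)<h$. Then some arrival in $(-T,0]$ was rejected. At the last such arrival the score was at least $h$, and all later arrivals were admitted. Consequently,
\begin{equation}\label{eq:zeta}
\E(h-H^n(0))^+\le\E\zeta^n+O(1),\qquad \zeta^n:=\sup_{0\le u\le T}\Big(\int_{-u}^0\varrho^n(t)\,dt+\Xi(u)-\Pi(u)\Big).
\end{equation}
The rate $\varrho^n(t)$ is at most the corresponding sum for the $M/G/\infty$ queue, which has mean $\lambda np$ and variance $O(n)$. After this replacement, the means of the three terms in $\zeta^n$ cancel. The Cauchy--Schwarz and Doob inequalities then give $\E(\zeta^n)^2=O(n)$. Hence $\E|H^n(0)-n|=O(\sqrt n)$, and so $\alpha^nm=\E H^n(0)=O(n)$. By \eqref{eq:cov}, also $\E|Z_0^n(0)-n|=O(\sqrt n)$. Now \eqref{eq:ineq} gives \eqref{eq:good}.

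Lemma~\ref{lem:fluid} therefore applies, and $\varrho^n(0)/n\to p/m$ in $L^1$. Put $\delta:=(\lambda-1/m)p/3>0$ and apply (F2) to $|\varrho^n/n-p/m|$. With probability tending to one, for all $u\ge0$,
\[
\int_{-u}^0\varrho^n(t)\,dt\le(p/m+\delta)nu=(\lambda p-2\delta)nu .
\]
On this event,
\[
\zeta^n\le\sup_{u\ge0}\big(\Xi(u)-\E\Xi(u)-\delta nu\big)+\sup_{u\ge0}\big(\E\Pi(u)-\Pi(u)-\delta nu\big).
\]
Both suprema are finite almost surely, and their distributions do not depend on $n$. Thus $\zeta^n/\sqrt n\to0$ in probability. Being bounded in $L^2$, it also tends to zero in $L^1$. The claim follows from \eqref{eq:zeta} and $H^n\le h+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By Lemma~\ref{lem:track}, $(n-\alpha^nm)/\sqrt n=-\E V^n(0)\to\beta$, and \eqref{eq:two} holds along the whole sequence with $\beta'=\beta$. It remains to prove the matching upper bounds.

Let $X_j^n$ be the iterates \eqref{eq:iter} with $W^n$ in place of $W$. They are bounded in $L^2$. We claim that, for every $j$,
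\begin{equation}\label{eq:induct}
\big(X_j^n(0)-\hat Z^n(0)\big)^+\to0\quad\text{in probability}.
\end{equation}
For $j=0$, this follows from $\hat Z^n\ge V^n+W^n$. Suppose that it holds for $j$. The variable $Y^n(0)$ is obtained from $\hat Z^n(0)$ by the nondecreasing map $x\mapsto x^+/(1+x^+/\sqrt n)$. Hence $(X_j^n(0)^+-Y^n(0))^+\to0$ in probability, and in $L^1$ by the $L^2$ bound. By stationarity,
\[
\big((k*(X_j^n)^+)(0)-(k*Y^n)(0)\big)^+\to0\quad\text{in }L^1 .
\]
Since $R^n(0)\to0$ and $V^n(0)\to-\beta$ in probability, \eqref{eq:induct} holds for $j+1$.

The variables $\hat Z^n(0)^-\le(V^n(0)+W^n(0))^-$ are uniformly integrable. So \eqref{eq:induct} gives
\[
\limsup U^n/\sqrt n\le\limsup\E X_j^n(0)^- .
\]
The right side equals $\E X_j(0)^-$. To see this, note that changing the input path from $w$ to $w'$ changes the $j$th iterate at time $0$ by at most $\int|w(-u)-w'(-u)|\,\varkappa(du)$, where $\varkappa:=\sum_{i=0}^jk^{*i}$ is a finite measure and $k^{*0}$ is the unit mass at $0$. By \eqref{eq:modulus}, we can thus replace $W^n$ and $W$ by step functions with finitely many steps, with a uniformly small mean error. For such inputs, the iterate is a Lipschitz function of finitely many values, and Lemma~\ref{lem:noise} and the $L^2$ bound apply.

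Letting $j\to\infty$ gives $U^n/\sqrt n\to I(\beta)$. By \eqref{eq:ident} and \eqref{eq:IJ}, $L^n/\sqrt n\to(1-\theta)J(\beta)$. Last, take $g=\eta\bar F-f\ge0$ in \eqref{eq:two}. This yields
\[
\liminf\frac{\eta L^n-\alpha^n\Delta^n}{\sqrt n}\ge\Big(\eta(1-\theta)-\frac\chi m\Big)J(\beta),
\]
and hence $\limsup\sqrt n\,\Delta^n\le\chi J(\beta)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:compare}}

In a stationary Erlang loss system, the occupancy has a truncated Poisson distribution. Given the occupancy, the elapsed parking times are independent with density $\bar G/\E D$ \cite{Sev}. In the overloaded lot, the ratio of consecutive probabilities of $K^n-Q^n(0)$ is at most $1/(1+\varepsilon)$. Together with Little's law, this gives
\begin{equation}\label{eq:empty}
\E[K^n-Q^n(0)]\le1/\varepsilon,\qquad \alpha^nm=n-\beta\sqrt n+o(\sqrt n).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr:markov}]
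Here $k(u)=\mu e^{-(\nu+\mu)u}$ and $\Gamma(t)=v_*e^{-(\nu+\mu)|t|}$, so $W$ is an Ornstein--Uhlenbeck process. Differentiating $X=W-\beta+k*X^+$ gives
\[
dX(t)=-(\nu+\mu)\big(X(t)+\beta-\theta X(t)^+\big)\,dt+\sqrt{2(\nu+\mu)v_*}\,d\mathcal B(t),
\]
where $\mathcal B$ is the Brownian motion that drives $W$. The stationary density of this diffusion is \eqref{eq:density} with $v=v_*$.

For the second statement, we omit the superscript $n$. As in \cite[Section~3.3]{AVZ}, let $Z_f$ be the birth--death process of a full lot, with birth rate $\nu(K-z)$ and death rate $\mu(z\wedge n)$. The numbers of charged EVs, $C=Q-Z$ and $C_f=K-Z_f$, can be coupled so that $C\le C_f$. Indeed, when they are equal they decrease at the same rate, and $C_f$ increases at least as fast. In a stationary version of this coupling, $\nu\E C=\mu\E[Z\wedge n]$, the same holds for $C_f$ and $Z_f$, and $Z_f\le Z+K-Q$. Thus
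\[
0\le\E[Z_f\wedge n]-\E[Z\wedge n]\le\E[K-Q]\le1/\varepsilon .
\]
The stationary distribution $\pi$ of $Z_f$ satisfies, for $z=n+x\sqrt n$ and uniformly for bounded $x$,
\[
\log\frac{\pi(z+1)}{\pi(z)}=\log\frac{\nu(K-z)}{\mu((z+1)\wedge n)}=-\frac{x+\beta-\theta x^++o(1)}{\theta\sqrt n}.
\]
This ratio is decreasing in $z$, so the tails of $(Z_f-n)/\sqrt n$ decay exponentially, uniformly in $n$. Summing the display shows that $(Z_f-n)/\sqrt n$ converges, with its moments, to the density \eqref{eq:density} with $v=\theta$. Hence $U_{\rm lot}/\sqrt n\to I_\theta(\beta)$. Integrating the derivative of \eqref{eq:density} gives $I_\theta(\beta)=\beta+(1-\theta)J_\theta(\beta)$. The limit of $\Delta_{\rm lot}=\mu L_{\rm lot}/\alpha$ now follows from \eqref{eq:ident} and \eqref{eq:empty}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:markov}]
Since $v_*=\gamma^2\theta$, a change of scale in \eqref{eq:density} gives
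\[
I(\gamma\beta)=\gamma I_\theta(\beta)>0,\qquad J(\gamma\beta)=\gamma J_\theta(\beta)>0 .
\]
The statement about the threshold rule follows from Theorem~\ref{th:upper} and Proposition~\ref{pr:markov}.

For the lower bound, take a subsequence along which the maximum of the two ratios converges to its lower limit, which we may assume finite. Then $U^n=O(\sqrt n)$ and $\Delta^n=O(1/\sqrt n)$. By Lemma~\ref{lem:basic}, $\alpha^n(m-\Delta^n/\mu)=n-U^n$. Hence $\alpha^n=O(n)$ and $L^n=\alpha^n\Delta^n/\mu=O(\sqrt n)$, so Theorem~\ref{th:lower}(i) applies. If $\beta'\ge\gamma\beta$, the first ratio has lower limit at least $\gamma$. If $\beta'\le\gamma\beta$, the second one does.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:unbounded}]
In the overloaded lot, $Z_0^n(0)$ is binomial given $Q^n(0)$, with success probability $m/\E D$. By \eqref{eq:empty}, $(Z_0^n(0)-n)/\sqrt n$ is bounded in $L^1$ and converges in distribution to a centered Normal variable with variance $1-m/\E D$. By \eqref{eq:ineq}, condition \eqref{eq:good} holds, and Lemma~\ref{lem:fluid} gives $Z_d^n(0)/n\to1-\theta$. Using \eqref{eq:ineq}, $Z^n\ge Z_0^n$, and Fatou's lemma, we obtain
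\[
\liminf\frac{L^n_{\rm lot}}{\sqrt n}\ge\liminf\E\Big[Y^n(0)\frac{Z_d^n(0)}{n}\Big]\ge(1-\theta)\sqrt{\frac{1-m/\E D}{2\pi}} .
\]
For the threshold rule, Theorem~\ref{th:upper} and \eqref{eq:IJ} give $\lim L^n/\sqrt n\le\sqrt{\Gamma(0)/(2\pi)}$. In both systems, $U^n-L^n=o(\sqrt n)$. This proves the bound.

In the example, $B\to1$ in probability as $j\to\infty$. By dominated convergence, $\Gamma(0)\to0$, $m\to1-e^{-1}$, and $m(1-\theta)\to\E[D;D<1]>0$.
\end{proof}

\section{Concluding Remarks}

Under (A1)--(A3), we have determined to leading order what can be achieved from the parking layer alone. An optimal rule cancels the fluctuations that can be predicted from the parking data. The remaining loss comes from the randomness of the charging requirements. In the Markovian model, this remainder is more than $70\%$ of the loss of an overloaded lot, so a substantially better admission rule must use information about the batteries.

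Our proofs rely on equal power sharing and on the independence of $B$ and $D$. If $B$ and $D$ are dependent, a departure reveals something about past congestion, and a constant threshold need not be optimal. That case remains open, as does the case of a gate that receives delayed or occasional readings of the power consumption.

\end{document}
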